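# The sharp range of the iterated logarithm constant for l-dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Liu, Xu and Luo justify the non-local means filter by a law of large numbers for $l$-dependent variables, by which they mean that every subfamily with gaps larger than $l$ is independent. We ask how fast this law converges. For a centered stationary ergodic $l$-dependent sequence with partial sums $S_n$, variance $\sigma^2\in(0,\infty)$ and long-run variance $V$, we first prove that almost surely
$$\sqrt{\frac{Vs}{\operatorname{artanh}s}}\le\limsup_{n\to\infty}\frac{S_n}{\sqrt{2n\log\log n}}\le\sqrt V,\qquad s=\sqrt{1-\frac{V}{(l+1)\sigma^2}},$$
together with a functional version. We then show, for every $l\ge1$ and $0<V<(l+1)\sigma^2$, that each value in this interval, except possibly its left endpoint, is taken by such a sequence with Gaussian marginals. The constant comes from the exact error exponent for approximating a Gaussian law by Gaussian mixtures with bounded means, which we also determine.

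## 1 Introduction

A set of integers will be called *separated* if any two of its elements are at distance greater than $l$. Following Li, Liu, Xu and Luo [1], a sequence $(X_n)$ is *$l$-dependent* if the variables $X_j$, $j\in A$, are mutually independent for every separated set $A$. The term has this meaning throughout the paper. It asks less than classical $m$-dependence, where the whole past is independent of the whole future beyond a gap. In [1], the law of large numbers for such sequences yields the similarity principle, which explains the non-local means filter [2]. It is natural to ask at exactly what speed this law converges.

For independent variables, the speed is given by the law of the iterated logarithm of Hartman and Wintner [3] and its functional form due to Strassen [4]. Both extend to stationary classically $m$-dependent sequences, with the long-run variance in place of the variance (see e.g. [5]). For $l$-dependent sequences, the published results known to us split the sum into $l+1$ sums of independent variables. Hu, Li and Liu [6] obtain the rate $o(n^{-1/2+\varepsilon})$ in this way, and the same splitting underlies the inequalities of Janson [7]. It gives no lower bound, because the $l+1$ sums may cancel. The theory of multiplicative systems [8, 9] does not apply directly either, since products of neighboring variables need not be centered.

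In this paper we first prove a lower bound for the fluctuations which depends only on $l$, the variance and the long-run variance. We next construct sequences showing that its constant is the best possible for all values of these parameters. The two arguments meet at the spectrum of the Mehler kernel.

Several tools are borrowed. Replacing an exponential by a polynomial of mean one is a standard device for multiplicative systems and martingales [8, 10]. Our polynomial is the hard-core partition function, whose zero-free recursion can be found in Scott and Sokal [11]. Polyanskiy and Wu [12] showed that a bounded variable can imitate a Gaussian one much better than truncation does, and determined the order of the exponent for Laplace transforms. Related bounds for finite mixtures are in [13]. Here we need the exact exponent in total variation, and a one-sided version of the approximation.

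Section 2 states the results and proves the upper bound. Section 3 recalls the Mehler kernel and proves the lower bound. Section 4 contains the construction, and Section 5 concludes.

## 2 l-dependence and the law of the iterated logarithm

### 2.1 l-dependent sequences

Fix $l\ge1$.

**Assumption 1.** The sequence $(X_n)_{n\in\mathbb Z}$ is strictly stationary, ergodic and $l$-dependent, with $EX_0=0$ and $0<\sigma^2=EX_0^2<\infty$.

Put $S_n=X_1+\dots+X_n$ and
$$V=\sum_{|h|\le l}EX_0X_h=\lim_n\frac{ES_n^2}{n},\qquad \Lambda=(l+1)\sigma^2,\qquad \kappa=\frac V\Lambda .$$
Each residue class modulo $l+1$ carries an i.i.d. sequence, so $0\le\kappa\le1$. Define
$$\theta(\kappa)=\frac{\operatorname{artanh}\sqrt{1-\kappa}}{\sqrt{1-\kappa}},\qquad\theta(1)=1,\quad\theta(0)=\infty .$$
This function is continuous and strictly decreasing.

Interpolate $S_n$ linearly and set $\xi_n(t)=S_{nt}/\sqrt{2n\log\log n}$ for $0\le t\le1$. Let $\mathcal L$ be the set of limit points of $(\xi_n)$ in $C[0,1]$. Let $\mathcal K$ be Strassen's ball of absolutely continuous functions with $f(0)=0$ and $\int_0^1f'^2\le1$. By ergodicity,
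$$\Gamma=\limsup_n\xi_n(1)$$
is almost surely constant.

We write $N$ for a standard Gaussian variable or vector, independent of everything else, and $\varphi$ for its density. The positive constants $c,C$ may change from line to line.

### 2.2 The limit theorem and its sharpness

**Theorem 1 (Iterated logarithm bounds).** *Under Assumption 1, almost surely $(\xi_n)$ is relatively compact and*
$$\sqrt{V/\theta(\kappa)}\;\mathcal K\ \subset\ \mathcal L\ \subset\ \sqrt V\,\mathcal K .\tag{1}$$
*In particular, $\sqrt{V/\theta(\kappa)}\le\Gamma\le\sqrt V$.*

**Theorem 2 (Sharpness).** *Let $l\ge1$, $0<\kappa<1$ and $V=(l+1)\kappa$. Every number in $\big(\sqrt{V/\theta(\kappa)},\sqrt V\,\big]$ is the constant $\Gamma$ of some sequence satisfying Assumption 1, with standard Gaussian marginals and long-run variance $V$.*

Thus neither radius in (1) can be improved, and $\Gamma=0$ if and only if $V=0$. For an uncorrelated sequence we have $\kappa=1/(l+1)$, and the lower bound takes the following values.

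| $l$ | 1 | 2 | 4 | 8 | $l\to\infty$ |
|---|---|---|---|---|---|
| Lower bound for $\Gamma/\sigma$ | 0.8957 | 0.8440 | 0.7871 | 0.7313 | $\sim\sqrt{2/\log l}$ |

Theorem 1 applies to random weighted means of the kind studied in [1, 6]. Let $(w_j,v_j)$ be stationary, ergodic and $l$-dependent, with $0<w_j\le1$ and $v_j$ nonconstant and square integrable. Put $u=Ew_0v_0/Ew_0$. Then almost surely
$$\limsup_n\sqrt{\frac n{2\log\log n}}\left(\frac{\sum_{j=1}^nw_jv_j}{\sum_{j=1}^nw_j}-u\right)$$
equals the constant $\Gamma$ of $X_j=w_j(v_j-u)/Ew_0$. The white noise model of [1] has more independence than $l$-dependence records, so Theorem 2 concerns the hypothesis and not that particular model.

To prove Theorem 1 we need two lemmas. For complex numbers $z_1,\dots,z_n$, let
$$Z(z)=\sum_{A\subset\{1,\dots,n\}\text{ separated}}\ \prod_{j\in A}z_j .$$

**Lemma 1.** *If $|z_j|\le\varepsilon\le1/(4l)$ for all $j$, then*
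$$Z(z)=\exp\Big(\sum_jz_j-\frac12\sum_{|j-j'|\le l}z_jz_{j'}+O(n\varepsilon^3)\Big),$$
*where the implied constant depends only on $l$. If the $z_j$ are also real, then $Z(z)>0$.*

*Proof.* Let $Z_j$ be the polynomial for the first $j$ variables, with $Z_j=1$ and $z_j=0$ for $j\le0$. Then $Z_j=Z_{j-1}+z_jZ_{j-l-1}$, so the ratios $r_j=Z_j/Z_{j-1}$ satisfy
$$r_j=1+\frac{z_j}{r_{j-1}\cdots r_{j-l}} .$$
Since $(1-2\varepsilon)^l\ge1/2$, induction gives $|r_j-1|\le2\varepsilon$. Substituting once gives $r_j=1+z_j+O(\varepsilon^2)$. Substituting again gives
$$\log r_j=z_j-\tfrac12z_j^2-z_j(z_{j-1}+\dots+z_{j-l})+O(\varepsilon^3).$$
Sum over $j$. ∎

**Lemma 2.** *Under Assumption 1, if $X_0$ is bounded, then for each $\eta>0$ the variable $Q=n^{-1}\sum_{1\le j,j'\le n,\,|j-j'|\le l}X_jX_{j'}$ satisfies $P(Q>\Lambda+\eta)=O(1/n)$.*

*Proof.* Put $C_h=n^{-1}\sum_{j=1}^nX_jX_{j+h}$. For $h>l$, its terms are centered, and two of them are orthogonal when their indices differ by more than $h+l$. Hence $EC_h^2=O_h(1/n)$. Similarly $E(C_0-\sigma^2)^2=O(1/n)$.

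For an integer $R>l$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{i=1}^RX_{j+i}\Big)^2\le(l+1)\sum_{r=0}^l\Big(\sum_{\substack{1\le i\le R\\ i\equiv r\ (\mathrm{mod}\ l+1)}}X_{j+i}\Big)^2 .$$
Average over $1\le j\le n$ and divide by $R$. This yields
$$Q\le(l+1)C_0+2(l+2)\sum_{l<h<R}|C_h|+O(1/R)+O_R(1/n).$$
Fix $R$ large and apply Chebyshev's inequality. ∎

### 2.3 Reductions and the upper bound

Apply Strassen's theorem [4] to each residue class. It shows that $(\xi_n)$ is almost surely relatively compact, hence equicontinuous, and that $\limsup\|\xi_n\|_\infty\le\sqrt{l+1}\,\sigma$.

Truncating and recentering the $X_j$ preserves $l$-dependence. The last bound, applied to the remainder, shows that the limit sets of the truncated sequences converge to $\mathcal L$ in the Hausdorff distance. The two radii in (1) converge as well. So in the proof of Theorem 1 we may assume that $X_0$ is bounded.

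Fix an integer $d\ge1$ and define
$$\Pi_df=\sqrt d\,\big(f(i/d)-f((i-1)/d)\big)_{1\le i\le d}\in\mathbb R^d.$$
A continuous $f$ with $f(0)=0$ belongs to $r\mathcal K$ if and only if $|\Pi_df|\le r$ for all $d$.

Given $n$ and a gap $\gamma$ with $l\le\gamma=o(n)$, let $J_i$ be the set of integers in $((i-1)n/d+\gamma,\ in/d]$, and put
$$T_i=\sqrt{\frac dn}\sum_{j\in J_i}X_j,\qquad Q_i=\frac dn\sum_{\substack{j,j'\in J_i\\|j-j'|\le l}}X_jX_{j'} .$$
By equicontinuity and the ergodic theorem, almost surely
$$\frac{T}{\sqrt{2\log\log n}}-\Pi_d\xi_n\to0,\qquad Q_i\to V.\tag{2}$$

For $t\in\mathbb C^d$, let $\mathcal Z_n(t)$ be the value of $Z$ at $z_j=t_i\sqrt{d/n}\,X_j$ for $j\in J_i$, with $z_j=0$ elsewhere. By $l$-dependence and Lemma 1,
$$E\mathcal Z_n(t)=1,\qquad\mathcal Z_n(t)=\exp\Big(t\cdot T-\frac12\sum_it_i^2Q_i+O(|t|^3n^{-1/2})\Big)\quad(|t|\le c\sqrt n).\tag{3}$$

*Proof of the second inclusion in (1).* Take $\gamma=l$, $t\in\mathbb Q^d$ and $n=\lfloor b^k\rfloor$ with $b>1$. For large $k$, the variable $\mathcal Z_n(t\sqrt{2\log\log n})$ is positive with mean one. For each $\varepsilon>0$, the Borel–Cantelli lemma shows that it is eventually at most $k^{1+\varepsilon}$. By (2) and (3),
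$$\limsup\ t\cdot\Pi_d\xi_n\le\tfrac12+\tfrac12V|t|^2$$
along this subsequence. Letting $b\downarrow1$ and using equicontinuity, we get the same bound along all integers. Optimizing in $t$ gives $|\Pi_df|^2\le V$ for all $f\in\mathcal L$ and all $d$. ∎

## 3 The Mehler kernel and the lower bound

### 3.1 The Mehler kernel

Fix $0<\rho<1$, and put
$$s=\sqrt{1-\rho^2},\qquad\alpha=\operatorname{artanh}s,\qquad\text{so that}\quad\theta(\rho^2)=\alpha/s.$$
Let $p_x$ be the density of $\rho x+sN$. Let $(\psi_k)_{k\ge0}$ be the orthonormal basis of Hermite functions in $L^2(\mathbb R)$, scaled so that $\psi_k$ is a polynomial of degree $k$ times $e^{-x^2/(2s)}$.

We use three classical facts [14, Chapter 10]. The $\psi_k$ are uniformly bounded. The Fourier transform of $\psi_k$ has modulus $C|\psi_k(st)|$. Finally, for $\beta>0$, Mehler's formula reads
$$\sum_ke^{-\beta k}\psi_k(x)\psi_k(y)=C_\beta\exp\Big(-\frac{(x^2+y^2)\cosh\beta-2xy}{2s\sinh\beta}\Big).$$
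Since $\cosh\alpha=1/\rho$ and $\sinh\alpha=s/\rho$, the choice $\beta=\alpha$ gives, for some $c_0>0$,
$$\varphi(x)\,p_x(y)=c_0\sum_ke^{-\alpha k}\psi_k(x)\psi_k(y).\tag{4}$$
The choice $x=y$ gives, for every $\beta>0$,
$$|\psi_k(x)|\le C_\beta\,e^{\beta k/2-c_\beta x^2},\qquad c_\beta=\frac{\tanh(\beta/2)}{2s}.\tag{5}$$

These formulas suggest the value of our constant. The function $\psi_k$ lives on $|x|\le\sqrt{2sk}$. The first one to reach a point $a$ therefore has weight about $e^{-\theta(\rho^2)a^2/2}$ in (4).

**Lemma 3 (Test function).** *Fix $d\ge1$, $\varepsilon>0$ and $\theta'>\theta(\rho^2)$. There is $c>0$ such that, for every $x_0\in\mathbb R^d$ with $|x_0|$ large enough, some real function $g(y)=\int_{\mathbb R^d}e^{\mathrm it\cdot y}\hat g(t)\,dt$ satisfies*
$$|\hat g(t)|\le e^{\theta'|x_0|^2/2-c|t|^2},\qquad Eg(N)=-1,$$
$$Eg(\rho x+sN)\ge0\quad\text{whenever }|x-x_0|\ge\varepsilon|x_0| .$$

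*Proof.* After a rotation, $x_0=(a,0,\dots,0)$ with $a>0$. Let $H_k$ be the orthonormal Hermite polynomials of the standard Gaussian law, so that $zH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$. Put
$$m=\lceil a^2/(4s)\rceil,\qquad r=\lfloor\sqrt m\rfloor,\qquad q=r^{-1/2}\sum_{m-r<k\le m}H_k .$$
In the expansion of $(z-2\sqrt m)q(z)$, four coefficients are $O(\sqrt{m/r})$. There are at most $r$ other nonzero coefficients, and each is $O(r^{-1/2})$. Thus $Eq(N)^2=1$ and $E(N-2\sqrt m)^2q(N)^2=O(\sqrt m)$. It follows that
$$v(x)=s^{-d/2}q(x_1/\sqrt s)^2\varphi(x/\sqrt s)$$
is a probability density with $\int|x-x_0|^2v(x)\,dx=o(a^2)$.

Let $u$ be the positive multiple of $(|x-x_0|^2-\varepsilon^2a^2)v(x)$ whose integral is $-1$. Then $\|u\|_1=1+o(1)$. Moreover $u=\sum u_{\mathbf k}\psi_{\mathbf k}$, where the $\psi_{\mathbf k}$ are tensor products of total degree $|\mathbf k|\le2m+2$, and $|u_{\mathbf k}|\le C$. Define
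$$g=c_0^{-d}\sum e^{\alpha|\mathbf k|}u_{\mathbf k}\psi_{\mathbf k}.$$
By (4), $\varphi(x)Eg(\rho x+sN)=u(x)$. This proves the sign condition and, after integration, $Eg(N)=-1$. By (5),
$$|\hat g(t)|\le Cm^de^{(\alpha+\beta)(2m+2)}e^{-c|t|^2}.$$
Since $2m\alpha=\theta(\rho^2)a^2/2+O(1)$, it suffices to take $\beta$ small. ∎

### 3.2 Proof of the first inclusion in (1)

We may assume $V>0$. It is enough to prove the following claim.

*If $x\in\mathbb R^d$ and $0<|x|^2<V/\theta(\kappa)$, then almost surely $x$ is a limit point of $(\Pi_d\xi_n)$.*

Indeed, by density and compactness, $\Pi_d\mathcal L$ then almost surely contains the closed ball of radius $\sqrt{V/\theta(\kappa)}$ for every $d$. Each $f\in\sqrt{V/\theta(\kappa)}\,\mathcal K$ thus agrees at the points $i/d$ with some $f_d\in\mathcal L$. By equicontinuity $f_d\to f$, so $f\in\mathcal L$.

Suppose that the claim fails. The variable $\liminf|\Pi_d\xi_n-x|$ is shift invariant, so it is a positive constant. Choose $\varepsilon>0$ such that this constant exceeds $3\varepsilon|x|$ and $(1+\varepsilon)\theta(\kappa)|x|^2<V$. For $0<\eta\le\varepsilon^2|x|^2/4$, put
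$$V'=V+\eta,\qquad\Lambda'=\Lambda+2\eta,\qquad\rho^2=V'/\Lambda'<1 .$$
Fix $\eta$ so small that some $\theta'>\theta(\rho^2)$ satisfies $(1+\varepsilon)\theta'|x|^2<V$.

Let $n_k=\lceil\exp(k^{1+\varepsilon})\rceil$. Use the blocks of Section 2.3 with $n=n_k$ and $\gamma=n_{k-1}+l$, and denote their statistics by $T^{(k)}$ and $Q_i^{(k)}$. All these blocks are more than $l$ apart. We consider $K<k\le2K$ with $K\to\infty$, and put $b=\sqrt{2(1+\varepsilon)\log K}$.

Apply Lemma 3 with $x_0=bx/\sqrt{V'}$. By the choice of $\theta'$,
$$M:=3\|\hat g\|_1=o(K).$$
Define the real random variables
$$W_k=\int_{|t|\le\log K}\Big(\mathcal Z_{n_k}\big(\mathrm it/\sqrt{\Lambda'}\big)-1\Big)e^{-|t|^2/2}\,\hat g(t)\,dt .$$
Each $W_k$ is a linear combination of products of $X_j$ over nonempty separated subsets of its own blocks. A union of such sets for distinct $k$ is again separated. Hence
$$E\Phi=1,\qquad\text{where }\Phi=\prod_{K<k\le2K}(1+W_k/M).\tag{6}$$
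We shall show that $E\Phi\to\infty$.

Let $\Omega$ be the event that all $Q_i^{(k)}\le\Lambda'$. Lemma 2 gives $P(\Omega^c)\le CK\exp(-K^{1+\varepsilon})$. Since the $Q_i^{(k)}$ are bounded, (3) gives $|\Phi|\le\exp(CK\log^2K)$ everywhere. Therefore $E|\Phi|1_{\Omega^c}\to0$.

On $\Omega$, (3) gives $|W_k|\le M$, and so $\Phi\ge0$. It also gives, uniformly on $\Omega$,
$$W_k=1+E_N\,g\bigg(\Big(\frac{T_i^{(k)}+(\Lambda'-Q_i^{(k)})^{1/2}N_i}{\sqrt{\Lambda'}}\Big)_{i\le d}\bigg)+o(1),\tag{7}$$
where $E_N$ integrates over $N$ only. Here we used $\int_{|t|>\log K}|\hat g|\to0$ and $Mn_K^{-1/2}\log^3K\to0$.

Let $\Omega'\subset\Omega$ be the event that, for all $k$ and $i$,
$$|T^{(k)}-bx|\ge2\varepsilon b|x|,\qquad|Q_i^{(k)}-V|\le\eta .$$
By (2) and the choice of $\varepsilon$, $P(\Omega')\to1$. On $\Omega'$, the argument of $g$ in (7) has the law of $\rho Y+sN$, where
$$Y_i=\frac{T_i^{(k)}+(V'-Q_i^{(k)})^{1/2}N_i'}{\sqrt{V'}}$$
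and $N'$ is an independent copy of $N$. Since $0\le V'-Q_i^{(k)}\le2\eta$,
$$P_{N'}\big(|Y-x_0|<\varepsilon|x_0|\big)\le P\big(2\eta|N'|^2>\varepsilon^2b^2|x|^2\big)\le P\big(|N'|^2>4\log K\big)\le 2^{d/2}/K .$$
The sign condition of Lemma 3 and the bound $\|g\|_\infty\le M$ now give $W_k\ge1-CM/K-o(1)\ge1/2$ on $\Omega'$. Therefore
$$E\Phi\ge P(\Omega')\Big(1+\frac1{2M}\Big)^K-o(1)\to\infty .$$
This contradicts (6), and Theorem 1 is proved. ∎

## 4 A construction with small fluctuations

We shall write our sequence as a signal plus a noise. The noise cancels in sums over blocks of $l+1$ terms, but looks white to any separated subfamily. It can therefore hide a modification of the signal which removes the largest fluctuations.

### 4.1 Bounded replacement of a Gaussian vector

We keep the notation of Section 3.1.

**Lemma 4 (Bounded replacement).** *Let $0<\theta'<\theta(\rho^2)$. There is $\varepsilon_0\in(0,1/4]$, depending only on $\rho$ and $\theta'$, such that the following holds for every $d\ge1$ and all $a\ge a_0(d,\rho,\theta')$. Let $x$ be a random vector in $\mathbb R^d$ with density proportional to $w\varphi$, where $w$ is continuous and even and $1\le w(z)\le e^{\varepsilon_0|z|^2}$. Then*
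$$\operatorname{law}(\rho x+sN)=(1-\delta)\operatorname{law}(\rho x'+sN)+\delta\nu,\qquad\delta=e^{-\theta'a^2/2},\tag{8}$$
*for some random vector $x'$ with $|x'|\le a$ and some probability measure $\nu$.*

The proof uses a zero count familiar from Chebyshev systems [15], and a restricted range estimate in the spirit of Mhaskar and Saff [16].

*Proof.* Choose $\tau\in(0,1)$ with $\tau\alpha/s>\theta'$. Then choose $\beta>0$ and $\varepsilon_0\in(0,1/4]$ small enough that
$$c':=c_\beta-\frac{\beta\tau}{4s}>\varepsilon_0,\qquad\frac{(\alpha-\beta)\tau}s-2\varepsilon_0>\theta'.\tag{9}$$
For a measure $\mu$ on $\mathbb R$, write $p_\mu=\int p_x\,\mu(dx)$. Let $\lambda(dx)=\omega(x)\varphi(x)\,dx$, where $\omega$ is even and
$$|x|^{d-1}\le\omega(x)\le|x|^{d-1}e^{\varepsilon_0x^2}.$$
We first find a positive measure $\mu$ on $[-a,a]$ such that, uniformly in $\omega$ as $a\to\infty$,
$$p_\mu\le p_\lambda,\qquad\lambda(\mathbb R)-\mu(\mathbb R)=o(e^{-\theta'a^2/2}).\tag{10}$$

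*Step 1: duality.* The kernel $R(x,y)=p_x(y)/p_\lambda(y)$ tends to $0$ as $|y|\to\infty$, uniformly for $|x|\le a$, because $\lambda$ charges both components of $\{|x|>a+1\}$. So $R$ is continuous on the compact space $[-a,a]\times(\mathbb R\cup\{\infty\})$. By the minimax theorem for continuous kernels [17], there are probability measures $\mu_0,\pi_0$ and a number $v>0$ with
$$\int R(x,y)\,\mu_0(dx)\le v\ \text{ for all }y,\qquad\int R(x,y)\,\pi_0(dy)\ge v\ \text{ for all }|x|\le a .$$
We may take both measures even. Equality holds $\pi_0$-almost everywhere in the first inequality and $\mu_0$-almost everywhere in the second. In particular $\pi_0(\{\infty\})=0$. Put
$$\mu=\mu_0/v,\qquad G(dy)=\frac{\pi_0(dy)}{v\,p_\lambda(y)},\qquad F(x)=\int p_x(y)\,G(dy).$$
Then $p_\mu\le p_\lambda$, with equality on the support of $G$. Also $F\ge1$ on $[-a,a]$, with equality on the support of $\mu$. Finally $\int F\,d\lambda=1/v$, so
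$$0\le\lambda(\mathbb R)-\mu(\mathbb R)=-\int(F-1)\,d\lambda.\tag{11}$$

*Step 2: $F\le1$ outside $[-a,a]$.* The analytic function $p_\lambda-p_\mu$ is positive for large $|y|$. So $G$ consists of finitely many atoms, say $n_G$, and $F$ vanishes at infinity. As $F$ is analytic, $\mu$ also consists of finitely many atoms, say $n_\mu$.

Let $h\ge0$ be a nonzero density with all exponential moments finite. A function of the form
$$t\mapsto\int e^{tx}h(x)\,dx-\sum_{i=1}^nb_ie^{tx_i}$$
has at most $2n$ real zeros, counted with multiplicity. Indeed, the operator $\prod_i(d/dt-x_i)^2$ maps it to a positive function, and by Rolle's theorem each first-order factor removes at most one zero.

Up to a nonvanishing factor and a linear change of variable, both $p_\lambda-p_\mu$ and $F-1$ have this form. The first has $n_G$ zeros of multiplicity at least two, so $n_G\le n_\mu$. Hence the second has at most $2n_\mu$ zeros.

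Suppose that $F(x_1)>1$ for some $x_1>a$. Each atom of $\mu$ in $(-a,a)$ is a zero of $F-1$ of multiplicity at least two. If $a$ is an atom, then $[a,x_1)$ contains at least two zeros with multiplicity, since a simple zero at $a$ would make $F-1$ negative just after $a$. There is a further zero in $(x_1,\infty)$. By symmetry there are at least $2n_\mu+2$ zeros in all, a contradiction.

*Step 3: a local bound on $G$.* By (11) and $F\ge0$,
$$\int_{-a}^a(F-1)\,d\lambda\le\lambda(|x|>a)\le Ca^de^{\varepsilon_0a^2}\varphi(a).$$
The density of $\lambda$ is at least $\varphi(a)$ on $1\le|x|\le a$. Together with Step 2, this gives $\int_JF\le Ca^de^{\varepsilon_0a^2}$ for every unit interval $J\subset\{|x|\ge1\}$. Given $y$, choose such a $J$ within distance $3$ of $y/\rho$. On $J$ we have $F\ge c\,G([y,y+1])$. Hence
$$\sup_yG([y,y+1])\le Ca^de^{\varepsilon_0a^2}.\tag{12}$$

*Step 4: the loss of mass.* Put $u=(F-1)\varphi$. By (4),
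$$u=c_0\sum_ke^{-\alpha k}g_k\psi_k,\qquad g_k=\int\psi_k\,dG-\int\psi_k(y)\,dy .$$
By (5) and (12), $|g_k|\le Ca^de^{\varepsilon_0a^2}e^{\beta k/2}$. Write $u=u_1+u_2$, where $u_1$ contains the terms with $k\le\tau a^2/(2s)$. By (5) and (9),
$$\int|u_2|\,\omega\le Ca^de^{\varepsilon_0a^2}\sum_{k>\tau a^2/(2s)}e^{-(\alpha-\beta)k}=o(e^{-\theta'a^2/2}).$$
Since $u\ge0$ on $[-a,a]$, the loss (11) is at most
$$\int_{|x|>a}|u_1|\,\omega-\int_{|x|\le a}|u_1|\,\omega+\int|u_2|\,\omega .$$

It remains to show that the first integral is at most the second for large $a$. By homogeneity we may suppose $\|u_1\|_2=1$. The Cauchy–Schwarz inequality gives $\|u_1\|_\infty\le Ca$. With (5), it also gives $|u_1(x)|\le Ca\,e^{-c'x^2}$ for $|x|\ge a$. As $c'>\varepsilon_0$, the first integral is $O(e^{-ca^2})$.

The same two bounds show that $\int_{a^{-3}\le|x|\le a}u_1^2\ge1/2$ for large $a$. So the second integral is at least $c\,a^{-3(d-1)-1}$. This proves (10).

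*Step 5: passage to $\mathbb R^d$.* In polar coordinates, $w\varphi$ is a constant times the average, over unit vectors $e$, of the measures $|r|^{d-1}w(re)\varphi(r)\,dr$ on the lines $\mathbb Re$. Apply (10) on each line. The pairs $(e,\mu)$ satisfying the domination and a given bound on the loss form a closed set with nonempty compact sections. So $\mu$ can be chosen measurably in $e$ [18].

The domination persists in $\mathbb R^d$, because the component of $N$ orthogonal to $e$ is independent of $N\cdot e$. Average over $e$ and divide by $\int w\varphi\ge1$. For large $a$ we obtain a measure on $\{|x|\le a\}$, of mass at least $1-\delta$, whose image under $x\mapsto\rho x+sN$ is dominated by the left side of (8). Scale it to have mass $1-\delta$, and let $\delta\nu$ be the remainder. ∎

Lemmas 3 and 4 have matching exponents, which gives the following by-product.

**Corollary 1.** *Fix $0<\rho<1$. As $a\to\infty$, the infimum over real random variables $x$ with $|x|\le a$ of the total variation distance between $\operatorname{law}(\rho x+sN)$ and the standard Gaussian law is*
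$$\exp\big(-(\theta(\rho^2)+o(1))\,a^2/2\big).$$

*Proof.* The upper bound is Lemma 4 with $d=1$ and $w=1$. For the lower bound, use Lemma 3 with $x_0=a/(1-\varepsilon)$. The two means of $g$ differ by at least $1$, so the distance is at least $1/(2\|g\|_\infty)$. Let $\varepsilon\downarrow0$ and $\theta'\downarrow\theta(\rho^2)$. ∎

### 4.2 Definition of the sequence

Fix $l$ and $\kappa$ as in Theorem 2. The parameters of the construction are
$$0<\rho^2<\kappa,\qquad1<\theta'<\theta(\rho^2),\qquad0<\varepsilon\le\varepsilon_0,\qquad D\in\mathbb N .$$
Put $d_0=\lceil2/\varepsilon^2\rceil$. A last integer $j_0\ge4Dd_0$ is taken large in terms of all of these.

*The grid.* Partition $\mathbb Z$ into consecutive pairs, choosing between the two possibilities by a fair coin. Pair the pairs in the same way, and continue. This gives nested partitions into intervals of length $2^j$, $j\ge1$, and we call $j$ the level. For an interval $I$ of level $j$, let $h_I$ equal $2^{-j/2}$ on its left half, $-2^{-j/2}$ on its right half, and $0$ elsewhere. These Haar vectors form an orthonormal basis of $\ell^2(\mathbb Z)$.

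Call $I$ and $I'$ adjacent if their levels differ by at most $2D$ and their distance is at most $2^D\max(|I|,|I'|)$. The degrees of this graph are bounded in terms of $D$.

*The clusters.* Attach independent standard Gaussian variables $x_I$ to the intervals. Given these, declare each interval of level $j\ge j_0$ *open*, independently, with probability
$$\min\big(1,\ j^{-\varepsilon^2}e^{\varepsilon x_I^2}\big).$$
All other intervals are *closed*. At a level $j\ge j_0$, an interval is open with probability at most $2j^{-\varepsilon^2}$, and a closed interval has $x_I^2\le\varepsilon\log j$.

A *cluster* is a connected component of open intervals. It is *small* if it has at most $d_0$ elements.

Given the grid and the set of open intervals, the $x_I$ are independent. An open one of level $j$ has density proportional to $\min(j^{\varepsilon^2},e^{\varepsilon x^2})\varphi(x)$. Thus, for large $j_0$, Lemma 4 applies to the vector $(x_I)_{I\in\mathcal C}$ of every small cluster $\mathcal C$. We apply it with
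$$\delta_{\mathcal C}=j_{\mathcal C}^{-1-\varepsilon},\qquad a_{\mathcal C}^2=\frac{2(1+\varepsilon)}{\theta'}\log j_{\mathcal C},\tag{13}$$
where $j_{\mathcal C}$ is the lowest level in $\mathcal C$. We order each cluster by level and then by position, and fix one decomposition (8) for each list of levels.

Independently, declare each small cluster *bad* with probability $\delta_{\mathcal C}$, and *good* otherwise. For a good cluster, draw a fresh vector $(x'_I)_{I\in\mathcal C}$ with the law of $x'$ in (8). For a bad cluster, draw a fresh vector $(y_I)_{I\in\mathcal C}$ with law $\nu$.

*The noise.* A given integer lies in an interval of a bad cluster with probability at most $\sum_{j\ge j_0}(j/2)^{-1-\varepsilon}$. For large $j_0$ this is less than
$$\pi:=(\kappa-\rho^2)/s^2\in(0,1).$$
Let $U$ be the union of all these intervals and an independent Bernoulli subset of $\mathbb Z$, whose density is chosen so that $P(0\in U)=\pi$.

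Independently, let $(B_{k,0},\dots,B_{k,l})$, $k\in\mathbb Z$, be i.i.d. centered Gaussian vectors with variances $s^2$ and covariances $-s^2/l$. Then $\sum_rB_{k,r}=0$. Put
$$B^*_{k,r}=\begin{cases}B_{k,0},&k\in U,\\ B_{k,r},&k\notin U.\end{cases}$$

*The sequence.* Define
$$c_I=\begin{cases}\rho x'_I,&I\text{ in a good cluster},\\ y_I-\sum_kB_{k,0}h_I(k),&I\text{ in a bad cluster},\\ \rho x_I,&\text{otherwise},\end{cases}$$
and
$$X_{k,r}=\sum_Ic_Ih_I(k)+B^*_{k,r}.\tag{14}$$
Finally, take an independent phase $\zeta$, uniform on $\{0,\dots,l\}$, and set $X_{(l+1)k+r+\zeta}=X_{k,r}$.

**Lemma 5.** *The series in (14) converges almost surely. The sequence $(X_n)$ satisfies Assumption 1, has standard Gaussian marginals, and has long-run variance $(l+1)\kappa$.*

*Proof.* Fix any map $r:\mathbb Z\to\{0,\dots,l\}$, and condition on the grid. Given all the choices made before $B$, the variables $B^*_{k,r(k)}$ are i.i.d. $N(0,s^2)$. So are their Haar coefficients $b_I=\sum_kB^*_{k,r(k)}h_I(k)$.

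Put $e_I=c_I+b_I$. On a good cluster, $e_I=\rho x'_I+b_I$. On a bad cluster $I\subset U$, so $e_I=y_I$. Elsewhere, $e_I=\rho x_I+b_I$.

Condition also on the set of open intervals, and average over the independent good or bad choices. By (8), the family $(e_I)$ has the same conditional law as $(\rho x_I+sN_I)$, with $N_I$ independent standard Gaussian variables. Averaging over the open set shows that, given the grid, the $e_I$ are i.i.d. standard Gaussian.

In particular $c_I=e_I-b_I$ has all moments bounded, uniformly in $I$ and in the grid. So the series in (14) converges absolutely almost surely. Moreover $X_{k,r(k)}=\sum_Ie_Ih_I(k)$ in $L^2$. By orthonormality, $(X_{k,r(k)})_{k\in\mathbb Z}$ is i.i.d. standard Gaussian.

Whatever the phase, a separated set meets each block of $l+1$ consecutive integers at most once. This proves $l$-dependence and identifies the marginals.

The array $(X_{k,\cdot})_k$ is a shift-equivariant function of the grid and of i.i.d. marks on its intervals and on the integers. (Each small cluster can take its randomness from its first interval.) Restricted to levels at most $j$, this marked system is a tower of height $2^j$ over an i.i.d. sequence, so it is stationary and ergodic. Both properties pass to the increasing limit and to factors. The uniform phase then makes $(X_n)$ stationary and ergodic.

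The mean of the $k$th block is
$$\bar X_k=\sum_Ic_Ih_I(k)+1_U(k)B_{k,0},\tag{15}$$
and $X_{k,r}=\bar X_k+1_{U^c}(k)B_{k,r}$. Averaging the squares over $r$ gives $1=E\bar X_k^2+(1-\pi)s^2$, that is, $E\bar X_k^2=\kappa$. Two variables from different blocks are independent, so the $\bar X_k$ are uncorrelated. Hence $V=(l+1)\kappa$. ∎

### 4.3 Estimate of the fluctuations

**Lemma 6.** *With an absolute constant $C_1$, the sequence of Section 4.2 satisfies*
$$\frac\Gamma{\sqrt{l+1}}\le\rho\sqrt{\frac{1+\varepsilon}{\theta'}}+C_1\big(\sqrt\varepsilon+2^{-D/2}\big)+\sqrt{\kappa-\rho^2}.\tag{16}$$

*Proof.* Incomplete blocks contribute $O(\sqrt{\log n})$ to $S_n$ almost surely. So the left side of (16) equals $\limsup_n\sum_{k=1}^n\bar X_k/\sqrt{2n\log\log n}$.

The set $U$ is independent of $B$ and has density $\pi$ almost surely. By the classical law of the iterated logarithm, the last term of (15) contributes at most $s\sqrt\pi=\sqrt{\kappa-\rho^2}$.

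It remains to bound $\sum_Ic_If_I(n)$, where $f_I(n)=\sum_{k=1}^nh_I(k)$. Let $2^{m-1}<n\le2^m$. At each level $j$, at most two intervals have $f_I(n)\ne0$, and
$$|f_I(n)|\le2^{m/2}\,2^{-|j-m|/2},\qquad\sum_If_I(n)^2=n.\tag{17}$$

*Exceptional intervals.* Call $I$ exceptional if its level is below $j_0$, or if it belongs to a cluster that is bad or not small.

If an interval of level $j\ge j_0$ lies in a cluster that is not small, then it lies in a connected set of $d_0+1$ open intervals, all of level at least $j/2$. There are boundedly many candidates for this set, so the event has probability $O(j^{-\varepsilon^2d_0})=O(j^{-2})$. With (13), an interval of level $j$ is therefore exceptional with probability $O(j^{-1-\varepsilon})$, uniformly in the grid.

Since all moments of $c_I$ are bounded, Hölder's inequality gives
$$E\big[c_I^41_{\{I\text{ exceptional}\}}\mid\text{grid}\big]\le\eta_j:=Cj^{-1-\varepsilon/2}.$$
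Let $R_m$ be the maximum over $2^{m-1}<n\le2^m$ of $2^{-m/2}\big|\sum_{I\text{ exceptional}}c_If_I(n)\big|$. At most $2^{|j-m|+1}$ intervals of level $j$ meet $[1,2^m]$. Bound the fourth power of a maximum by the sum of fourth powers, and use (17). We get
$$\|R_m\|_4\le C\sum_j2^{-|j-m|/4}\eta_j^{1/4}.$$
Young's convolution inequality gives $\sum_mER_m^4\le C\sum_j\eta_j<\infty$. So $R_m\to0$ almost surely, and the exceptional intervals contribute $o(\sqrt n)$.

*The remaining intervals.* These are closed or belong to good clusters, so they satisfy $|c_I|\le2\sqrt{\log j}$. By (17), those with $|j-m|>D$ contribute at most
$$\big(C2^{-D/2}+o(1)\big)\sqrt{n\log\log n}.$$
The closed ones satisfy $|c_I|\le\sqrt{\varepsilon\log j}$ and contribute at most $(C\sqrt\varepsilon+o(1))\sqrt{n\log\log n}$. In both bounds $C$ is absolute.

We are left with the open intervals, not exceptional, for which $|j-m|\le D$ and $f_I(n)\ne0$. They all meet $[1,2^m]$, so they are pairwise adjacent. If there are any, they thus belong to a single good cluster $\mathcal C$, with $j_{\mathcal C}\le m+D$. By the Cauchy–Schwarz inequality, (13) and (17), they contribute at most
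$$\rho\,a_{\mathcal C}\sqrt n\le\Big(\rho\sqrt{\frac{1+\varepsilon}{\theta'}}+o(1)\Big)\sqrt{2n\log\log n}.$$
Adding these estimates proves (16). ∎

### 4.4 Choice of the parameters

*Proof of Theorem 2.* Let $\Gamma_0\in\big(\sqrt{V/\theta(\kappa)},\sqrt V\,\big]$. Choose successively $\rho^2$ close to $\kappa$, $\theta'$ close to $\theta(\rho^2)$, $\varepsilon$ small, $D$ large and $j_0$ large. The right side of (16) then comes arbitrarily close to $\sqrt{\kappa/\theta(\kappa)}$. Lemmas 5 and 6 thus give a sequence $X$ with the required marginals and long-run variance, and with $\Gamma(X)<\Gamma_0$.

Since $0<V<l+1$, there is a unit vector $(a_0,\dots,a_l)$ with $\sum_ia_i=\sqrt V$. Let $X'_n=\sum_ia_iN_{n+i}$, where $(N_n)$ is i.i.d. standard Gaussian and independent of $X$. This sequence is $l$-dependent and mixing, has long-run variance $V$, and satisfies $\Gamma(X')=\sqrt V$ by [3].

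For $0\le t\le1$, put
$$X^{(t)}=\sqrt{1-t}\,X+\sqrt t\,X'.$$
It is $l$-dependent, with standard Gaussian marginals and long-run variance $V$. It is ergodic, because the product of an ergodic system and a mixing system is ergodic. By Theorem 1,
$$\big|\Gamma(X^{(t)})-\Gamma(X^{(t')})\big|\le\sqrt V\,\Big(\big|\sqrt{1-t}-\sqrt{1-t'}\big|+\big|\sqrt t-\sqrt{t'}\big|\Big).$$
So $t\mapsto\Gamma(X^{(t)})$ is continuous, and it takes the value $\Gamma_0$. ∎

## 5 Conclusions

For centered stationary ergodic sequences of finite variance, the $l$-dependence used in [1] places the iterated logarithm constant between $\sqrt{V/\theta(\kappa)}$ and $\sqrt V$. It also places the limit set of the paths between the Strassen balls with these radii. Both radii are sharp, and every intermediate constant occurs. The factor $\theta(\kappa)$ is the exact exponent with which Gaussian noise can conceal that a signal is bounded. We have not decided whether the left endpoint itself is attained when $0<\kappa<1$.
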